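# On the Memory Needed to Generate Several Futures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictive memory in the sense of Löhr and Ay stores enough of the past to generate one future. It can be finite when the $\varepsilon$-machine is uncountable. For stationary processes on a finite alphabet, we determine how much of this saving survives if one stored state has to yield, exactly, $k$ futures that are independent given the past. If the process has a finite predictive memory, as every finite hidden Markov model does, the least number of stored states is of order $k^D$, where $D$ is the dimension of the Zariski closure of the causal states. If the causal states span a space of finite dimension $r$, the least memory entropy exceeds the mutual information between the past and the $k$ futures by at most $O(r\ln r)$, uniformly in $k$. An excess linear in $r$ does occur. The two-state example of Löhr and Ay needs exactly $k+1$ states, and its least entropy is asymptotic to $\frac d2\ln k$, where $d>0$ is the information dimension of its causal states.

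*Keywords:* hidden Markov models, computational mechanics, predictive memory, nonnegative rank, common information

## Contents

1. Introduction
2. Memories for several futures
3. How large does a memory have to be?
4. Conclusions

A. Appendix: The geometry of the causal states

# 1 Introduction

## 1.1 Predictive memories and their reuse

Computational mechanics [Crutchfield and Young, 1989, Shalizi and Crutchfield, 2001] asks how much of the past of a process has to be stored in order to predict its future. Its answer is the causal state, the conditional law of the future given the past. The causal states are the states of the $\varepsilon$-machine, and their entropy is the statistical complexity $C_\mu$. A memory that determines the causal state is called *prescient*.

[Löhr and Ay, 2009] showed that much less may suffice if prediction is understood as drawing a sample. They call a stochastic memory *predictive* if a future with the correct conditional law can be generated from it. Every hidden Markov model (HMM) provides such a memory. In their main example it has two states, while the causal states are uncountable.

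They also point out the price. A stored state is good for one sample, and running the generator repeatedly from that state gives the wrong statistics. They leave the operational comparison of the two notions to further research.

We study how far their compression can be extended. Suppose that the past is discarded, and that $k$ independent continuations are then required, as in an ensemble forecast. Predictive memories are the case $k=1$, and prescient memories turn out to be those that work for every $k$. We give matching lower and upper bounds on the growth of the memory between these two ends.

Section 1.2 explains the results in a simple situation, and Section 1.3 relates them to earlier work. Sections 2 and 3 contain the definitions, theorems and examples. The geometric tools are proved in the appendix.

## 1.2 The main idea

Let $X_{\mathsf p}$ and $X_{\mathsf f}$ be a past and a future observation. A stochastic map $\mathsf{mem}$ turns $X_{\mathsf p}$ into a memory state $M$, and a stochastic map $\mathsf{gen}$ turns $M$ into $(Y_1,\dots,Y_k)$. Given $X_{\mathsf p}$, the $Y_i$ have to be independent and distributed like $X_{\mathsf f}$. Write $N_k$ for the least number of states of such a memory and $C_k$ for the least entropy. The data processing inequality gives

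$$E_k\;:=\;I(X_{\mathsf p}:Y_1,\dots,Y_k)\;\le\;C_k\;\le\;\ln N_k. \tag{1}$$

**Example 1.1.** Let $X_{\mathsf p}$ be uniform on $[0,1]$, and let $X_{\mathsf f}$ be a toss of a coin with bias $X_{\mathsf p}$. We can toss the coin $k$ times in advance and store the number of heads. The generator then puts the outcomes in random order. This uses $k+1$ states. Fewer are impossible, because the functions $x^j(1-x)^{k-j}$ are linearly independent.

The stored number is uniform, so its entropy is $\ln(k+1)$, about twice $E_k=\frac12\ln k+O(1)$. It would be cheaper to store the bias to precision $k^{-1/2}$, but this gives the wrong law. We repair it by choosing the precision at random. From an interval of biases, the generator produces only that part of the law of $k$ tosses which all biases in the interval share. The remainder is passed on to shorter intervals. On average, boundedly many extra bits are needed. ◊

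Our main results are the following.

1. If $N_1<\infty$, then $N_k$ is of order $k^D$, where $D$ is the dimension of the Zariski closure of the causal states (Theorem 3.2). The counting construction of Example 1.1 only gives the exponent $N_1-1$.
2. If the causal states span a space of finite dimension $r$, then $C_k\le E_k+O(r\ln r)$ with a universal constant. To the same accuracy, both quantities equal the entropy of the causal state at Hellinger resolution $k^{-1/2}$ (Theorem 3.4).
3. The gap $C_k-E_k$ can be linear in $r$. In the same example, an exponential saving over the $\varepsilon$-machine is lost entirely once $k$ reaches half the number of hidden states (Example 3.6).

The results have three restrictions. Only the stored state is counted, not the working memory of $\mathsf{mem}$ or $\mathsf{gen}$. The number $k$ is known when the state is stored. Finally, the two upper bounds are attained by different memories, and the one of small entropy may have countably many states.

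## 1.3 Related notions: Common information, approximate sufficiency, and nonnegative rank

Minimal generators of a single future are studied in [Löhr, 2012, Ruebeck et al., 2018]. For approximate prediction, [Marzen and Crutchfield, 2017] bound the memory by fractal dimensions of the causal states; see also [Jurgens and Crutchfield, 2021]. [Feng and Meng, 2026] bound the recursive memory for approximately generating one long future. Our problem concerns several futures and allows no error.

The number $C_k$ is the *common entropy* [Kumar et al., 2014] of $X_{\mathsf p}$ and $(Y_1,\dots,Y_k)$. Its asymptotic rate for independent copies of a pair on finite alphabets is determined in [Yu, 2026], whereas our $k$ samples all depend on the same past. If $\mathsf{mem}$ and $\mathsf{gen}$ share free randomness, the mutual information is attainable up to a logarithmic term [Harsha et al., 2010]. Without it, the gap is unbounded in general. [Li and El Gamal, 2017] prove a constant gap for two real variables with a log-concave joint density. Theorem 3.4 gives a gap independent of $k$ for an arbitrary prior on any finite-dimensional linear family of laws. This generality is needed, since the law of the causal state can be singular. Our construction follows their dyadic decomposition and the use of lower envelopes in [Kalikow, 1990].

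The closest earlier work is [Hayashi and Tan, 2018]. For regular $d$-parameter families with an absolutely continuous prior, it shows that $k^{d/2+o(1)}$ states are necessary and sufficient to reproduce $k$ samples with vanishing error. It contrasts this with the order $k^d$ of the exact sufficient statistic of a multinomial family. In our setting, the factor $\frac12$ survives at zero error if memory is measured by entropy. The relation between mutual information and Hellinger entropy, which enters our lower bound, goes back to [Haussler and Opper, 1997].

The number $N_k$ is a *nonnegative rank* [Cohen and Rothblum, 1993]. The ordinary rank is a standard lower bound for it, but no function of the rank is an upper bound [Fiorini et al., 2012]. The content of Theorem 3.2 is that, for a fixed process with $N_1<\infty$, the two ranks stay within a constant factor as $k$ grows.

# 2 Memories for several futures

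## 2.1 Our prediction setting

Let $X_{\mathbb Z}$ be a stationary process with finite alphabet $\mathsf A$. Put $X_{\mathsf p}=X_{-\mathbb N_0}$, $X_{\mathsf f}=X_{\mathbb N}$ and $\mathsf F=\mathsf A^{\mathbb N}$. The *causal state* is the random measure

$$S\;:=\;\mathbb P(X_{\mathsf f}\in\cdot\mid X_{\mathsf p}).$$

We write $C_\mu=H(S)$, which is infinite if $S$ is not discrete. Let $K$ be the support of the law of $S$ in the weak topology of $\mathcal P(\mathsf F)$, and let $\Lambda$ be its linear span. The *rank* of the process is $r:=\dim\Lambda$. If $r<\infty$, we denote by $D$ the dimension of the Zariski closure of $K$, the smallest real algebraic subset of $\Lambda$ containing $K$.

**Definition 2.1 ($k$-predictive memory).** A *memory* is a Markov kernel $\mathsf{mem}$ from pasts to a countable set $\mathsf M$. Its output is denoted by $M$. The memory is *$k$-predictive* if there is a kernel $\mathsf{gen}\colon\mathsf M\to\mathcal P(\mathsf F^k)$ with

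$$\sum_m\mathsf{mem}(X_{\mathsf p};m)\,\mathsf{gen}(m)\;=\;S^{\otimes k}\qquad\text{a.s.}$$

The infima of $|\mathsf M|$ and $H(M)$ over these memories are $N_k$ and $C_k$, with $\inf\emptyset=\infty$.

For $k=1$ this is condition (7) of [Löhr and Ay, 2009]. Since a future can be discarded, $N_k$ and $C_k$ are nondecreasing in $k$.

By an HMM we mean a finite, edge-emitting one with an invariant initial distribution. If it has $n$ states and $\nu_i$ is the law of the output from state $i$, then $S$ is a convex combination of the $\nu_i$. Hence $r\le N_1\le n$.

**Remark.** To construct a $k$-predictive memory, it suffices to write

$$S^{\otimes k}\;=\;\sum_m a_m(X_{\mathsf p})\,\mu_m \tag{2}$$

with nonnegative measurable functions $a_m$ and finite nonnegative measures $\mu_m$. We drop the zero measures, let $\mathsf{gen}(m)$ be the normalization of $\mu_m$, and put $\mathsf{mem}(x;m)=a_m(x)\mu_m(\mathsf F^k)$.

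If $S=\sum_{i=1}^np_i\nu_i$ with random weights $p_i\ge0$ and fixed probability measures $\nu_i$, then

$$S^{\otimes k}\;=\;\sum_{|\alpha|=k}p^\alpha\mu_\alpha, \tag{3}$$

where each $\mu_\alpha$ is a sum of products of the $\nu_i$. So it also suffices to express all monomials $p^\alpha$ as nonnegative combinations of the $a_m$.

**Remark.** The general proofs below use only the joint law of $(X_{\mathsf p},X_{\mathsf f})$. They apply equally to finite $\mathsf F$ and to finite histories of random length.

## 2.2 Between predictive and prescient

A memory is prescient if $\mathbb P(X_{\mathsf f}\in\cdot\mid M)=S$ a.s. The left side equals $\mathbb E[S\mid M]$, so this says that $S$ is a.s. a function of $M$.

**Proposition 2.2 (the ends of the hierarchy).**

1. *A memory is prescient if and only if it is $k$-predictive for every $k$.*
2. *If a memory is $2$-predictive with a generator of the form $\mathsf{gen}(m)=g_m\otimes g_m$, then it is prescient.*
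3. *Both $E_k$ and $C_k$ increase to $C_\mu$.*

*Proof.*

1. If $S=g_M$, take $\mathsf{gen}(m)=g_m^{\otimes k}$. Conversely, fix a cylinder set $G$, and let $\varphi_k$ be the fraction of the $k$ generated futures that lie in $G$. Then $\mathbb E(\varphi_k-S(G))^2\le1/(4k)$. Given $M$, the variable $\varphi_k$ is independent of the past, so Jensen's inequality gives the same bound for $\mathbb E[\varphi_k\mid M]$. Letting $k\to\infty$ shows that $S(G)$ is a.s. a function of $M$.

2. Given the past, $g_M(G)$ has mean $S(G)$ and second moment $S(G)^2$. Hence $g_M(G)=S(G)$ a.s.

3. We have $C_k\le C_\mu$, because a discrete $S$ is itself a memory. An infinite sequence of independent samples from $S$ determines $S$. Therefore $E_k=I(S:Y_1,\dots,Y_k)$ increases to $H(S)$, and (1) completes the proof. □

By the second statement, any saving for $k\ge2$ has to come from a generator that coordinates its outputs.

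# 3 How large does a memory have to be?

## 3.1 The number of memory states

Let $R_k$ be the dimension of the span of $\{s^{\otimes k}\mid s\in K\}$. If $r<\infty$, the dual of this span consists of the restrictions to $K$ of the homogeneous polynomials of degree $k$ on $\Lambda$. Total mass is a linear form equal to $1$ on $K$, so these restrictions include all polynomials of degree at most $k$. Thus $R_k$ is the affine Hilbert function of the Zariski closure of $K$. For large $k$ it is a polynomial in $k$ of degree $D$.

**Proposition 3.1 (elementary bounds).** *If $N_1=n<\infty$, then*

$$R_k\;\le\;N_k\;\le\;\binom{n+k-1}{k}.$$

*In particular, if $n=2$ and $K$ is infinite, then $N_k=k+1$.*

*Proof.* For a finite $k$-predictive memory, $S^{\otimes k}$ lies a.s. in the span of the measures $\mathsf{gen}(m)$. This span is closed and $s\mapsto s^{\otimes k}$ is continuous, so it contains $s^{\otimes k}$ for all $s\in K$. This gives the lower bound. The upper bound is the number of terms in (3). On an infinite subset of a line, $R_k=k+1$. □

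The lower bound always has the correct order.

**Theorem 3.2 (number of memory states).** *If $N_1<\infty$, in particular if the process is generated by an HMM, there is a constant $c$, depending on the process, such that*

$$c^{-1}k^D\;\le\;R_k\;\le\;N_k\;\le\;c\,k^D\qquad\text{for all }k\ge1.$$

*Proof.* Only the last inequality remains to be shown. The set $K$ lies in the convex hull of $N_1$ probability measures. By Carathéodory's theorem, we can partition $K$ into finitely many Borel pieces, each contained in a simplex spanned by affinely independent ones among them.

The barycentric coordinates $p_i$ of such a simplex are affine functions. They therefore map the piece onto a subset of a standard simplex whose Zariski closure has dimension at most $D$. By Proposition A.1, there are $O(k^D)$ nonnegative functions on the piece whose nonnegative combinations include all monomials $p^\alpha$ of degree $k$. Extend these functions by zero, apply (3) on each piece, and add the results. This gives (2) with $O(k^D)$ terms. □

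The exponent $D$ is an algebraic quantity. It can be large even when the causal states are countable and have finite entropy.

**Example 3.3 (renewal processes).** Fix distinct $\lambda_1,\dots,\lambda_n\in(0,1)$. In hidden state $i$, emit $0$ and stay with probability $\lambda_i$. Otherwise emit $1$ and jump to a uniformly chosen state. After a $1$ followed by $t$ zeros, the causal state is $\sum_ip_i(t)\nu_i$, where $p_i(t)=\lambda_i^t/\sum_j\lambda_j^t$.

The $\nu_i$ are linearly independent, because they give probability $\lambda_i^t$ to $t$ initial zeros. Up to a common positive factor, the monomial $p^\alpha$ of degree $k$ is the function $t\mapsto(\lambda^\alpha)^t$. Such functions are linearly independent for distinct values of $\lambda^\alpha$. Proposition 3.1 and (3) give

$$N_k\;=\;\bigl|\{\lambda_{i_1}\cdots\lambda_{i_k}\mid 1\le i_1,\dots,i_k\le n\}\bigr|.$$

This is $(n-1)k+1$ for $\lambda_i=2^{-i}$, and it is $\binom{n+k-1}{k}$ if the $1/\lambda_i$ are distinct primes. So every nonnegative integer occurs as $D$. In all these cases $C_k\le C_\mu<\infty$, because $t$ has an exponential tail. ◊

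## 3.2 The entropy of the memory

Assume $2\le r<\infty$; for $r=1$ no memory is needed. The set $\mathcal P_\Lambda:=\Lambda\cap\mathcal P(\mathsf F)$ is compact and convex, of dimension $r-1$. We identify its elements with their densities with respect to a measure dominating a basis of $\Lambda$, choosing versions that depend linearly on the element. Distances are measured in the Hellinger metric

$$\rho(s,t)\;:=\;\|\sqrt s-\sqrt t\,\|_2 .$$

An *$\eta$-partition* of a Borel set $B\subseteq\mathcal P_\Lambda$ is obtained as follows. Choose a maximal set of *centers* in $B$ with mutual distances at least $\eta$. Assign each point to a nearest center, breaking ties in a fixed order. Every cell then lies within distance $\eta$ of its center.

Fix a $k^{-1/2}$-partition of $\mathcal P_\Lambda$, and let $H_k$ be the entropy of the cell that contains $S$.

**Theorem 3.4 (memory entropy).** *There is a universal constant $c$ such that, for every process of rank $2\le r<\infty$ and every $k\ge1$,*

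$$H_k-c\,r\ln r\;\le\;E_k\;\le\;C_k\;\le\;H_k+c\,r\ln r.$$

*Proof.* The middle inequality is (1). Put $\eta_j=2^{-j}k^{-1/2}$.

*Upper bound.* Call the cells of the given partition the cells of level $0$. Obtain those of level $j$ by taking an $\eta_j$-partition of each cell of level $j-1$. By Lemma A.2, each cell splits into at most $100^{r-1}$ cells of the next level. Let $B_j(s)$ be the cell of level $j$ that contains $s$.

For a cell $B$, let $Q_B$ be the measure on $\mathsf F^k$ with density $\inf_{s\in B}s^{\otimes k}$. The measures $Q_{B_j(s)}$ increase with $j$ and are bounded above by $s^{\otimes k}$. Since $B_j(s)$ has diameter at most $2\eta_j$, Lemma A.3 shows that their masses $q_j(s)$ satisfy

$$1-q_j(s)\;\le\;26\,r^2\,2^{-j}. \tag{4}$$

Consequently,

$$s^{\otimes k}\;=\;Q_{B_0(s)}+\sum_{j\ge1}\bigl(Q_{B_j(s)}-Q_{B_{j-1}(s)}\bigr).$$

The $j$-th term is a nonnegative measure that depends only on $j$ and $B_j(s)$. So this is an expansion of the form (2). Its memory variable is $M=(J,B_J(S))$, where $\mathbb P(J\le j\mid X_{\mathsf p})=q_j(S)$.

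By (4),

$$\mathbb EJ\;\le\;\sum_{j\ge0}\min\{1,\,26r^22^{-j}\}\;\le\;\log_2(26r^2)+3.$$

Comparison with the distribution $2^{-j-1}$ gives $H(J)\le(1+\mathbb EJ)\ln2$. Given $B_0(S)$ and $J=j$, at most $100^{(r-1)j}$ memory states are possible. Hence

$$H(M)\;\le\;H_k+H(J)+(r-1)\ln(100)\,\mathbb EJ\;\le\;H_k+c\,r\ln r.$$

*Lower bound.* Write $Y=(Y_1,\dots,Y_k)$ and $B_0=B_0(S)$. Then $E_k\ge I(B_0:Y)=H_k-H(B_0\mid Y)$. For each cell $B$ of level $0$ with positive probability, let $P_B$ be the density of $Y$ given $B_0=B$. We bound the conditional entropy by the cross entropy with the kernel $\sqrt{P_B(y)}\big/\sum_{B'}\sqrt{P_{B'}(y)}$ and apply Jensen's inequality:

$$H(B_0\mid Y)\;\le\;\mathbb E\ln\sum_{B'}\sqrt{\frac{P_{B'}(Y)}{P_{B_0}(Y)}}\;\le\;\max_B\,\ln\sum_{B'}\int\sqrt{P_BP_{B'}}.$$

Fix $B$, and consider the cells $B'$ whose center is at a distance in $[i\eta_0,(i+1)\eta_0)$ from that of $B$. By Lemma A.2 there are at most $(5i+5)^{2r}$ of them. Each contributes at most $e^{2-i^2/60}$. This follows from Lemma A.4 for $i\ge10$, and from the trivial bound $1$ for $i<10$. Finally, $(5i+5)^{2r}e^{-i^2/120}\le(c'r)^r$ for all $i$, with a universal $c'$. The sum over $B'$ is therefore at most $e^2(c'r)^r\sum_ie^{-i^2/120}$, and its logarithm is $O(r\ln r)$. □

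The theorem does not require a finite predictive memory. Under a positivity assumption, $H_k$ takes a familiar form. Fix linear coordinates on $\Lambda$, and let $[S]_\delta$ be the cube of the grid of mesh $\delta$ that contains $S$. The *information dimension* of the causal states is

$$d\;:=\;\lim_{\delta\to0}\frac{H([S]_\delta)}{\ln(1/\delta)},$$

if the limit exists. It corresponds to the statistical complexity dimension of [Jurgens and Crutchfield, 2021].

**Corollary 3.5 (information dimension).** *Suppose that $r<\infty$ and that there is a $\kappa$ with $s\le\kappa t$ for all $s,t\in K$. Then*

$$C_k\;=\;H\bigl([S]_{k^{-1/2}}\bigr)+O(1),$$

*with a constant depending on the process. If $d$ exists, then $C_k=(\frac d2+o(1))\ln k$.*

*Proof.* Take an element of $K$ as dominating measure. All elements of $K$ then have densities between $1/\kappa$ and $\kappa$. On $K$, the quantity $\rho(s,t)^2=\int(s-t)^2/(\sqrt s+\sqrt t)^2$ is therefore comparable to the square of a norm of $s-t$. Within $K$, each cell of level $0$ thus meets boundedly many cubes of side $k^{-1/2}$. By Lemma A.2, each cube also meets boundedly many cells. So the two entropies differ by $O(1)$. □

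## 3.3 Implications for the advantage of predictive models

Our first example shows that the error term of Theorem 3.4 is optimal up to the factor $\ln r$. It also shows how soon the advantage over the $\varepsilon$-machine can end.

**Example 3.6 (an exponential saving that disappears).** Let $n\ge2$. Take independent variables $Z_t$, uniform on $\{0,1\}^n$, and $U_t$, uniform on $\{1,\dots,n\}$. Define the Markov process

$$X_t\;:=\;\bigl(U_t,\;Z_{t-1}(U_t),\;Z_t\bigr).$$

Its causal state is the image of $Z_0$ under an injective affine map on $\mathbb R^n$, so $r=n+1$ and $C_\mu=n\ln2$. It is generated by an HMM with the $2n$ states $(U_{t+1},Z_t(U_{t+1}))$, so $C_1\le\ln(2n)$. Each future reveals one uniformly chosen coordinate of $Z_0$, which gives

$$E_k\;=\;n\bigl(1-(1-1/n)^k\bigr)\ln2.$$

Consider any $k$-predictive memory. Let $U\in\{1,\dots,n\}^k$ list the coordinates revealed by the generated futures. It is uniform and independent of $Z_0$. Let $\Phi(m)$ be the set of coordinates of $Z_0$ that are a.s. constant given $M=m$.

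Given $M$, the generated futures are independent of $Z_0$, yet they report its coordinates correctly. Hence $U\in\Phi(M)^k$ a.s., and

$$H(M)\;\ge\;H(Z_0,U)-H(Z_0,U\mid M)\;\ge\;\mathbb E\Bigl[\,|\Phi(M)|\ln2+k\ln\frac n{|\Phi(M)|}\Bigr].$$

For $k\ge n\ln2$, the function $x\ln2+k\ln(n/x)$ decreases on $(0,n]$. We conclude that

$$C_k\;=\;C_\mu\;=\;n\ln2\qquad\text{for all }k\ge n\ln2.$$

In particular, $C_n-E_n=n(1-1/n)^n\ln2\ge\frac{\ln2}4(r-1)$. ◊

**Example 3.7 (the two-state process of Löhr and Ay).** Example 3.6 of [Löhr and Ay, 2009] has hidden states and symbols $0,1$, a uniform initial distribution, and transition matrices

$$T_0=\begin{pmatrix}1-2p&0\\p&p\end{pmatrix},\qquad T_1=\begin{pmatrix}p&p\\0&1-2p\end{pmatrix},\qquad0<p<\tfrac14 .$$

Let $h$ be its entropy rate. It is positive, since every conditional probability of a symbol lies in $[2p,1-2p]$. We show that

$$N_k=k+1,\qquad C_k=\Bigl(\frac d2+o(1)\Bigr)\ln k,\qquad d=\frac h{\ln\frac1{p(1-2p)}-2h}.$$

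Write $\nu_i(w)$ for the probability of emitting the word $w$ from state $i$, and put $\kappa=(1-2p)/p>2$. Prefixing $0$ to $w$ changes the ratio $x=\nu_1(w)/\nu_0(w)$ to $(1+x)/\kappa$. This map preserves $[1/\kappa,\kappa]$, and by symmetry so does prefixing $1$. The ratio therefore always lies in this interval, and Corollary 3.5 applies.

We have $S=y\nu_0+(1-y)\nu_1$, where $y$ is the conditional probability of hidden state $0$, and $\nu_0\ne\nu_1$. Let $I_w$ be the interval of the posterior probabilities of state $0$ after observing $w$, as the prior varies. Its endpoints are $T_w(i,0)/\nu_i(w)$, where $T_w$ is the product of the matrices along $w$. Hence

$$|I_w|\;=\;\frac{\det T_w}{\nu_0(w)\nu_1(w)}\;=\;\frac{(p(1-2p))^{|w|}}{\nu_0(w)\nu_1(w)}. \tag{5}$$

Since $I_0=[\frac12,1]$ and $I_1=[0,\frac12]$, the intervals $I_{0w}$ and $I_{1w}$ tile $I_w$. By (5), each takes a fraction between $1/(1+\kappa)$ and $\kappa/(1+\kappa)$ of its length. If $W_t$ is the word of the last $t$ symbols, then a.s. $y\in I_{W_t}$. Thus $K$ is the whole segment, and Proposition 3.1 gives $N_k=k+1$.

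Let $P(w)$ be the stationary probability of $w$. By the Shannon–McMillan–Breiman theorem, $-t^{-1}\ln P(W_t)\to h$ a.s. Both $\nu_i(w)$ are within a factor $\kappa$ of $P(w)$, so (5) yields

$$-t^{-1}\ln|I_{W_t}|\;\to\;\chi\;:=\;\ln\tfrac1{p(1-2p)}-2h\qquad\text{a.s.}$$

Here $\chi>0$, because the intervals shrink geometrically.

Let $\tau$ be the first $t$ with $|I_{W_t}|\le\delta$. The possible intervals $I_{W_\tau}$ tile $[0,1]$ and have lengths in $[\delta/(1+\kappa),\delta]$. Hence

$$H([S]_\delta)\;=\;H(W_\tau)+O(1)\;=\;-\mathbb E\ln P(W_\tau)+O(1).$$

As $\delta\to0$, the quotient $-\ln P(W_\tau)/\ln(1/\delta)$ tends a.s. to $h/\chi$. It is bounded, because $\tau=O(\ln(1/\delta))$ and $P(w)\ge(2p)^{|w|}$. Dominated convergence gives $d=h/\chi$, the usual quotient of entropy and Lyapunov exponent. ◊

# 4 Conclusions

Predictive and prescient memories are the two ends of one scale, whose parameter is the number of futures that a stored state has to support. For every HMM, the least number of states along this scale is determined up to a constant factor, and the least entropy up to an additive constant. The number of states follows the algebraic dimension of the causal states. The entropy follows their distribution at the resolution that $k$ samples can detect.

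Whenever $C_\mu=\infty$, the bounded memory found by Löhr and Ay cannot be retained as $k$ grows. On the other hand, for processes of finite rank the mutual information bound remains attainable up to a constant, however large it becomes. We do not know whether the largest possible gap $C_k-E_k$ at rank $r$ is of order $r$, of order $r\ln r$, or in between.

# A Appendix: The geometry of the causal states

## A.1 Monomials on algebraic subsets of a simplex

We use three standard facts.

- *Resolution of singularities* ([Hironaka, 1964]; see [Kollár, 2007, Chapter 3]). Let $Z$ be an integral variety over $\mathbb R$ and $\phi\ne0$ a regular function on it. There are a smooth variety $\widetilde Z$ and a proper birational morphism $\pi\colon\widetilde Z\to Z$ such that, at each point of $\widetilde Z$, the function $\phi\circ\pi$ is a unit times a monomial in a regular system of parameters.
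- *Growth of algebras.* In a finitely generated commutative $\mathbb R$-algebra of Krull dimension $e$, the products of at most $t$ generators span a space of dimension $O(t^e)$.
- *Auerbach's lemma.* A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**Proposition A.1 (few generators for all monomials).** *Let $V$ be a Borel subset of the standard simplex in $\mathbb R^n$ whose Zariski closure has dimension at most $D$. There is a constant $c$ such that, for each $k\ge1$, some family of at most $ck^D$ nonnegative Borel functions on $V$ has all monomials $p^\alpha$, $|\alpha|=k$, among its nonnegative linear combinations.*

*Proof.* We expand the monomials in local power series with nonnegative coefficients and truncate at degree $O(k)$. The remainders are very small and lie in spaces of low dimension, so they can be absorbed into the retained terms.

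*Step 1: Local coordinates.* The assertion passes to Borel subsets. It also passes to finite unions: make the pieces disjoint and extend the functions by zero. We use induction on $D$. For $D=0$ the set is finite, and indicator functions suffice.

For $D\ge1$, we may assume that $V$ lies in an integral affine variety $Z$ of dimension $D$. Omit the coordinates $p_i$ that vanish on $Z$, and apply resolution of singularities to the product of the others. The map $\pi$ is an isomorphism over a dense open subset of $Z$. The part of $V$ outside this subset is covered by the induction hypothesis.

We identify the rest of $V$ with its preimage, which lies in a compact subset of $\widetilde Z(\mathbb R)$ because $\pi$ is proper. It therefore suffices to treat a neighborhood, independent of $k$, of each point $z\in\widetilde Z(\mathbb R)$.

The local ring at $z$ is factorial, so $p_i=\theta^{\gamma_i}u_i$ with regular parameters $\theta=(\theta_1,\dots,\theta_D)$, multi-indices $\gamma_i$ and units $u_i$. Choose an affine neighborhood of $z$ on which these functions are regular and $\theta$ is étale. Let $\mathcal A$ be its coordinate ring. The derivations $\partial/\partial\theta_j$ map $\mathcal A$ into itself. Moreover, $\theta$ is an analytic chart near $z$, in which every element of $\mathcal A$ has a convergent Taylor series.

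We treat the $2^D$ orthants of the chart separately. Changing signs, we may assume that $\theta\ge0$. Since $p_i=|p_i|$ on $V$, we may also assume that $u_i(z)>0$.

*Step 2: Positive coefficients.* Multiplying each $p_i$ by a positive constant, or all of them by one positive function, does not affect the assertion. Rescale $\theta$ and normalize so that each $u_i$ has constant term $1$ and its other Taylor coefficients have absolute sum at most $\frac12$. Then multiply all $u_i$ by $\prod_j(1-\theta_j)^{-1}$, adjoining this function to $\mathcal A$. Each new coefficient is a partial sum of the old ones that includes the constant term. So all Taylor coefficients of all $u_i$ now lie in $[\frac12,\frac32]$.

Let $g\ge1$ be an integer bounding the entries of the $\gamma_i$, and put $L=gk$. For $|\alpha|=k$, we have to represent

$$f_\alpha\;:=\;\theta^{\gamma(\alpha)}u^\alpha,\qquad\gamma(\alpha):=\sum_i\alpha_i\gamma_i\in[0,L]^D.$$

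Its Taylor coefficient $f_\alpha[\beta]$ vanishes unless $\beta\ge\gamma(\alpha)$. In that case, $\beta-\gamma(\alpha)$ can be written as an ordered sum of $k$ multi-indices in at least one and at most $2^{|\beta|+Dk}$ ways. Hence

$$2^{-k}\;\le\;f_\alpha[\beta]\;\le\;2^{|\beta|+(D+1)k}\qquad\text{for }\beta\ge\gamma(\alpha). \tag{6}$$

*Step 3: The remainders.* Classify the indices $\beta$ by the set $J=\{j\mid\beta_j\ge2L\}$ and the vector $b=(\beta_j)_{j\notin J}$. For $J\ne\emptyset$, let $\beta(J,b)$ be the index that equals $L$ on $J$ and $b$ elsewhere. Factoring $\theta^{\beta(J,b)}$ out of the terms of class $(J,b)$ gives

$$f_\alpha\;=\;\sum_{\beta\in[0,2L)^D}f_\alpha[\beta]\,\theta^\beta\;+\;\sum_{J\ne\emptyset}\sum_b\theta^{\beta(J,b)}\,f_\alpha^{J,b}. \tag{7}$$

The remainders $f_\alpha^{J,b}$ have three properties.

(a) If $f_\alpha^{J,b}\ne0$, then $b\ge\gamma(\alpha)$ outside $J$. Therefore $\beta(J,b)\ge\gamma(\alpha)$, and $\theta^{\beta(J,b)}$ has coefficient at least $2^{-k}$ in the first sum of (7).

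(b) Let $\delta\le2^{-4D-1}$. We have $\sum_{t\ge2L}2^t\delta^{t-L}\le2^{2L+1}\delta^L$ and $|b|\le2L(D-|J|)$. On the box $[0,\delta]^D$, (6) thus gives

$$|f_\alpha^{J,b}|\;\le\;2^{(D+1)k+2LD+D}\,\delta^L\;\le\;(2^{4D+1}\delta)^k.$$

(c) The span $\mathcal W_{J,b}$ of the $f_\alpha^{J,b}$, $|\alpha|=k$, has dimension at most $c_1k^{|J|}$, with $c_1$ independent of $k$, $J$, $b$ and $\delta$.

To prove (c), fix finitely many generators of $\mathcal A$. Each $f_\alpha$ is a polynomial of degree $O(k)$ in them, and each differentiation raises the degree by at most a constant. As $|b|\le2DL$, the derivative $\partial^bf_\alpha$ also has degree $O(k)$. Now $f_\alpha^{J,b}$ depends linearly on the restriction of $\partial^bf_\alpha$ to $\{\theta_j=0,\ j\notin J\}$, and hence on its class in $\mathcal A/(\theta_j:j\notin J)$. This algebra has dimension $|J|$, since $\theta$ is étale. The growth bound for algebras gives (c).

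*Step 4: Absorption.* Fix $\delta\le2^{-4D-1}$ so small that the box $[0,\delta]^D$ lies in the chart and

$$2^Dc_1k^D(2^{4D+1}\delta)^k\;\le\;2^{-k}\qquad\text{for all }k\ge1. \tag{8}$$

For each $(J,b)$, take an Auerbach basis $(e_l)$ of $\mathcal W_{J,b}$ for the supremum norm on the box. Write $f_\alpha^{J,b}=\sum_lt_le_l$. By (b), $|t_l|\le(2^{4D+1}\delta)^k$. The corresponding term of (7) equals

$$\sum_l|t_l|\,\theta^{\beta(J,b)}\bigl(1+\operatorname{sgn}(t_l)\,e_l\bigr)\;-\;\Bigl(\sum_l|t_l|\Bigr)\theta^{\beta(J,b)}.$$

A given index equals $\beta(J,b)$ for at most $2^D$ pairs $(J,b)$. By (c) and (8), the total subtracted from its coefficient is at most $2^{-k}$. By (a), the coefficient stays nonnegative.

Hence each $f_\alpha$ is a nonnegative combination of the functions $\theta^\beta$, $\beta\in[0,2L)^D$, and $\theta^{\beta(J,b)}(1\pm e_l)$. These are nonnegative on the box and do not depend on $\alpha$. Their number is at most

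$$(2L)^D+\sum_{J\ne\emptyset}(2L)^{D-|J|}\cdot2c_1k^{|J|}\;=\;O(k^D).\qquad\square$$

## A.2 Hellinger geometry of a linear family

We use the notation of Section 3.2.

**Lemma A.2 (packing).** *Let $0<\eta\le R$. A ball of radius $R$ in $\mathcal P_\Lambda$ contains at most $(5R/\eta)^{2(r-1)}$ points with mutual distances at least $\eta$.*

*Proof.* The function $\rho^2$ is convex in each argument. So the ball $B$ is convex, and it has positive $(r-1)$-dimensional volume. Put $\lambda=(\eta/(5R))^2$. For $t\in B$, convexity shows that $t+\lambda(B-t)$ lies in $B$ and within distance $2R\sqrt\lambda<\eta/2$ of $t$. For the given points these sets are disjoint, and each has $\lambda^{r-1}$ times the volume of $B$. □

**Lemma A.3 (common part).** *If a nonempty set $B\subseteq\mathcal P_\Lambda$ has diameter at most $\eta$, then*

$$\int\inf_{s\in B}s^{\otimes k}\;\ge\;1-13\,r^2\sqrt k\,\eta.$$

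*Proof.* The densities depend continuously on $s$. So the infimum is measurable, and we may assume that $B$ is compact. Let $\ell<r$ be the dimension of its affine hull. The case $\ell=0$ is trivial. Otherwise choose $s_0,\dots,s_\ell\in B$ spanning a simplex of maximal volume. By Cramer's rule, every $s\in B$ has the form

$$s\;=\;s_0+\sum_{j=1}^\ell t_j(s_j-s_0),\qquad|t_j|\le1.$$

On $\{s_0>0\}$, put $v_j=s_j/s_0-1$. Let $G$ be the subset on which $|v_j|\le1/(2\ell)$ for all $j$. Let $\bar v_j$ equal $v_j$ on $G$ and $0$ elsewhere.

Since $|\sqrt{1+v}-1|\ge\frac13\min\{|v|,1\}$, we have $\int\min\{v_j^2,1\}\,s_0\le9\eta^2$. It follows that

$$s_0(G^c)\le36\,\ell^3\eta^2\qquad\text{and}\qquad\int\bar v_j^2\,s_0\le9\eta^2.$$

The triangle inequality in $L^2$ gives $\sqrt{s_j(G^c)}\le\sqrt{s_0(G^c)}+\eta$. Therefore

$$\Bigl|\int\bar v_j\,s_0\Bigr|\;=\;|s_0(G^c)-s_j(G^c)|\;\le\;49\,\ell^3\eta^2.$$

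On $G$ we have $s/s_0=1+u$, where $u=\sum_jt_jv_j$ and $|u|\le\frac12$. We apply $1+u\ge e^{u-u^2}$ to each factor, and then $e^x\ge1+x$. For $s_0^{\otimes k}$-almost every $(y_1,\dots,y_k)$ and all $s\in B$, this gives

$$\prod_{i=1}^k\frac{s(y_i)}{s_0(y_i)}\;\ge\;1-\sum_i\mathbf 1_{G^c}(y_i)-\sum_j\Bigl|\sum_i\bar v_j(y_i)\Bigr|-\ell\sum_{i,j}\bar v_j(y_i)^2.$$

If some $y_i$ lies outside $G$, the inequality holds because its right side is nonpositive.

The right side does not depend on $s$. Under $s_0^{\otimes k}$, the expectation of $|\sum_i\bar v_j(y_i)|$ is at most $3\sqrt k\,\eta+49k\ell^3\eta^2$. With $\xi=r^2\sqrt k\,\eta$, integration yields

$$\int\inf_{s\in B}s^{\otimes k}\;\ge\;1-3\ell\sqrt k\,\eta-94\,\ell^4k\eta^2\;\ge\;1-3\xi-94\xi^2.$$

This is at least $1-13\xi$ if $\xi\le\frac1{10}$. For larger $\xi$ the assertion is trivial. □

The last lemma is a version of the classical tests between Hellinger balls [Le Cam, 1973, Birgé, 1983]. We include a short proof, using the statistic of [Suresh, 2021].

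**Lemma A.4 (separation).** *Let $\rho(s,t)\ge10\eta$. Let $P$ be a mixture of measures $s'^{\otimes k}$ with $\rho(s,s')\le\eta$, and $P'$ a mixture of measures $t'^{\otimes k}$ with $\rho(t,t')\le\eta$. Then*

$$\int\sqrt{PP'}\;\le\;e^{-k\rho(s,t)^2/60}.$$

*Proof.* Put $\psi=(t-s)/(t+s)\in[-1,1]$, with $0/0=0$, and

$$\sigma^2\;:=\;\int\psi\,(t-s)\;=\;\int\psi^2(t+s)\;\ge\;\rho(s,t)^2.$$

The triangle inequality gives $\int\psi^2s'\le(\sigma+\eta)^2\le1.21\,\sigma^2$. Cauchy–Schwarz then gives $|\int\psi\,(s'-s)|\le\eta(2\sigma+\eta)\le0.21\,\sigma^2$. The same bounds hold for $t'$ and $t$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\int e^{\psi/8}s'\cdot\int e^{-\psi/8}t'\;\le\;\exp\Bigl(-\frac{0.58}8\sigma^2+\frac{2.42}{64}\sigma^2\Bigr)\;\le\;e^{-\sigma^2/30}.$$

With $\Psi(y)=\prod_ie^{\psi(y_i)/8}$, a second use of Cauchy–Schwarz gives

$$\Bigl(\int\sqrt{PP'}\Bigr)^2\;\le\;\int\Psi P\cdot\int\Psi^{-1}P'\;\le\;e^{-k\sigma^2/30}.\qquad\square$$
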